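# How Far Can Time Be Condensed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fleischer and Skutella showed that quickest flow problems on $n$ nodes can be $(1+\varepsilon)$-approximated in a condensed time-expanded network with $O(n/\varepsilon^2)$ time layers. We study how many layers such networks need when flow may be stored at nodes and transit times are rounded up. There are three different answers.

For two commodities with a cost budget, $\Omega(n/\varepsilon^2)$ layers are necessary whenever $2^{-n/16}\le\varepsilon\le 1/8$, even if the layers may be placed arbitrarily. For one commodity, with or without a budget, the worst case is $\Theta(n/\varepsilon)$. Multicommodity flows without costs lie strictly in between. Here $\varepsilon^{-1}n^{O(1)}\exp(O(\sqrt{\log n\,\log(1/\varepsilon)}))$ layers suffice, and for equally spaced layers the square root is unavoidable: if $\varepsilon=n^{-\kappa}$ for a large constant $\kappa$, the worst case is $n^{\Theta(\sqrt\kappa)}/\varepsilon$. This lower bound comes from networks that amplify a small increase in transit times by an arbitrarily large power of $n$.

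## 1 Introduction

In a flow over time, flow needs a given transit time to cross an arc, and capacities limit the rate at which it may enter. A quickest flow meets given demands as early as possible. The usual way to compute one is to make a copy of the network, a *time layer*, for every time step, and to solve a static flow problem. Longer steps give a smaller problem, but transit times must then be rounded. The number of layers needed thus depends on how sensitive a quickest flow is to small delays.

One might expect that delaying every arc by $\Delta$ delays the whole flow by at most $n\Delta$. We show that this is true for one commodity. With several commodities, delays can be handed from one commodity to the next, and we determine how much they can grow in this way.

### 1.1 Results from the Literature

**Exact solutions.** Ford and Fulkerson [4] reduce maximum $s$-$t$-flows over time to a static minimum cost flow problem. Hoppe and Tardos [8] solve the quickest transshipment problem in polynomial time. The problem becomes NP-hard with a cost budget [10] or with several commodities [7]. Kamiyama [9] recently proved that the budgeted problem is PP-hard even on a fixed graph.

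**Condensed networks.** Fleischer and Skutella [3] prove that increasing each transit time by $O(\varepsilon^2T^*/n)$ increases the optimal time horizon $T^*$ by a factor of at most $1+O(\varepsilon)$. Hence $O(n/\varepsilon^2)$ layers suffice for quickest multicommodity transshipments with bounded cost. They obtain $O(n/\varepsilon)$ for acyclic networks, and they also introduce networks with unequal time steps. Condensation has since been adapted to other models, including multicommodity flows without storage [5] and generalized flows [2]. Boland et al. [1] study the loss caused by discretization in service network design. We are not aware of earlier matching lower bounds for the networks of [3].

**One commodity without costs.** Here a delay of $\Delta$ per arc costs at most $n\Delta$. This follows from the Ford–Fulkerson formula and the feasibility criterion of Klinz (see [8]). Sheridan and Chawla [12] give a different, exact condensation for this case. Neither approach covers budgets or several commodities.

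### 1.2 Contributions of this Paper

Throughout, storage at intermediate nodes is allowed, and demands and budgets must be met without violation. Our lower bounds concern the time-expanded networks of [3] and the sensitivity of $T^*$. They are not running time bounds for arbitrary algorithms.

**Two commodities.** In Section 3 we show that $n/\varepsilon^2$ is the right order for two commodities with a budget and $2^{-n/16}\le\varepsilon\le1/8$. Tailoring the time steps to the instance does not help. For $\varepsilon\ge1/n$, several sources and sinks can replace the budget.

**One commodity.** In Section 4 we reduce the number of layers for quickest transshipments with bounded cost to $4n/\varepsilon$, which is optimal up to a constant factor. The proof applies the Ford–Fulkerson theorem twice, once to time and once to cost.

**No costs.** In Section 5 we prove that $O(k\,mn^2(2n)^k\varepsilon^{-1-1/k})$ layers suffice for every integer $k\ge1$, where $m$ is the number of arcs. Thus the exponent of $1/\varepsilon$ can be brought arbitrarily close to $1$. Our main construction, in Section 6, shows that the growing power of $n$ is necessary for equally spaced layers. In particular, no bound $\mathrm{poly}(n)/\varepsilon$ holds for them. The number of commodities in this construction grows with $n$.

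For $\varepsilon=n^{-\kappa}$, with a large fixed integer $\kappa$ and $n\to\infty$, the worst-case numbers of equally spaced layers are as follows.

| Problem | Bound from [3] | This paper |
|---|---|---|
| One commodity, budget | $O(n^{\kappa+1})/\varepsilon$ | $\Theta(n)/\varepsilon$ |
| Many commodities, no costs | $O(n^{\kappa+1})/\varepsilon$ | $n^{\Theta(\sqrt\kappa)}/\varepsilon$ |
| Two or more commodities, budget | $O(n^{\kappa+1})/\varepsilon$ | $\Theta(n^{\kappa+1})/\varepsilon$ |

## 2 Preliminaries

### 2.1 Flows Over Time

An instance consists of a directed network $\mathcal N$ with $n$ nodes, $m$ arcs and no parallel arcs, capacities $u_e>0$, transit times $\tau_e\ge0$, and commodities. Each commodity has sources with supplies and sinks with demands. Sources have no incoming arcs and sinks have no outgoing arcs. There may also be linear costs $c_e\ge0$ and a budget $C$. All data, as well as $\varepsilon\in(0,1]$ and all time steps, are rational. Integral transit times can be obtained by changing the unit of time.

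A flow over time specifies the rate at which each commodity enters each arc at each moment. Flow entering $e$ at time $\theta$ reaches its head at time $\theta+\tau_e$ and may wait there. A *solution with horizon $T$* meets all supplies and demands within $[0,T)$, respects the budget, and enters each arc $e$ at total rate at most $u_e$. We write $T^*$, or $T^*(\tau)$, for the infimum of the feasible horizons, and assume $0<T^*<\infty$.

### 2.2 Condensed Time-Expanded Networks

Following [3, Section 5.3], a list $L$ of times $0=\theta_0<\dots<\theta_r$ defines a static network $\mathcal N^L$ with layers $0,\dots,r-1$, each a copy of the node set. An arc $e=(v,w)$ leads from $v$ in layer $i$ to $w$ in the first layer $i'$ with $\theta_{i'}\ge\theta_i+\tau_e$, if there is one. This copy has capacity $u_e(\theta_{i+1}-\theta_i)$ and cost $c_e$. Free, uncapacitated *holdover arcs* join consecutive copies of each node. Supplies lie in the first layer and demands in the last. The list is *uniform with step $\Delta$* if $\theta_i=i\Delta$.

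Call $L$ *$\varepsilon$-accurate* if $\theta_r\le(1+\varepsilon)T^*$ and $\mathcal N^L$ has a feasible static flow meeting the demands and the budget. Let $r(\varepsilon)$ be the least number of layers of such a list, and $r_{\rm u}(\varepsilon)$ the least number for a uniform list. By [3],
$$r(\varepsilon)\le r_{\rm u}(\varepsilon)=O(n/\varepsilon^2).$$

We use two further facts from [3, Lemma 4.1 and Observation 4.1].

- **(F1)** For a uniform list, static solutions in $\mathcal N^L$ correspond to solutions with horizon $r\Delta$ for the transit times rounded up to multiples of $\Delta$.
- **(F2)** Decreasing transit times preserves feasibility, since flow can wait.

By (F1) with a sufficiently fine step, a solution with rational horizon may be assumed to decompose into finitely many flows along walks with waiting. Replacing cycles by waiting makes these walks simple paths. The same applies to static flows in any $\mathcal N^L$. We always assume such a decomposition and speak of the *particles* of the flow.

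## 3 A Tight Example with Two Commodities

The two commodities take turns on a cycle, and each inherits the delay of the other. A cycle also underlies the example of Groß and Skutella [6] on the value of storage. Chains that trade time against cost appear in [10].

### 3.1 The Instance

Let $h\ge2$, let $N=2^{p+1}$ with $p\ge0$, and let $\gamma\ge0$. Take a directed cycle $v_0,\dots,v_{2h-1}$ whose arcs have capacity $1$ and transit time $\gamma$. Put $e_0=(v_0,v_1)$ and $e_1=(v_h,v_{h+1})$. Commodity $i\in\{0,1\}$ joins the cycle at the tail of $e_i$ and leaves it at the head of $e_{1-i}$. All other arcs have capacity $N$. We attach the terminals in one of two ways.

**Without costs.** For each $j\in\{0,\dots,N-1\}$, commodity $j\bmod2$ has a source and a sink, with unit supply and demand. They are connected to the cycle by arcs of transit times $j$ and $N-1-j$, respectively.

**With costs.** A *selector* consists of $p$ choices in series. Choice $l=1,\dots,p$ offers either transit time $2^l$ at cost $0$, or transit time $0$ at cost $2^l$. One of the two arcs is subdivided. Commodity $i$ has one source, one sink and demand $N/2$. Before the cycle it crosses an arc of transit time $i$ and a selector. After the cycle it crosses another selector and an arc of transit time $1-i$. All other costs are zero, and the budget is $N(N-2)$.

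In both variants, a particle of commodity $i$ has transit time $\alpha$ before the cycle and $N-1-\beta$ after it, where $\alpha,\beta\in\{0,\dots,N-1\}$ have the parity of $i$. The average of $\beta-\alpha$ over all particles is at most $0$. In the first variant this follows from the supplies and demands. In the second it holds because the particle costs $N-2+\beta-\alpha$.

Suppose the horizon is $N+\eta$ with $0\le\eta\le1/2$. A particle is then on the cycle only during $[\alpha,\beta+1+\eta)$. By parity $\alpha\le\beta$, and the bound on the average forces $\alpha=\beta$. Call this number the *index* of the particle. We obtain the following property.

> **(W)** Both $e_0$ and $e_1$ are entered at rate at most $1$. A particle of index $j$ enters first $e_{j\bmod2}$ and then $e_{(j+1)\bmod2}$, both during $[j,j+1+\eta)$.

Conversely, send one unit of each index $j$ into the cycle at rate $1$, starting at time $j(1+h\gamma)$. This unit finishes entering $e_{(j+1)\bmod 2}$ just when the next unit starts, so the flow is feasible. Hence
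$$T^*\le N+(Nh+1)\gamma. \tag{1}$$

### 3.2 The Lower Bound

Call $[x,y)$ a *gap* if no particle enters both $e_0$ and $e_1$ during it.

**Lemma 3.1.** *Assume (W). If $[x_j,y_j)\subseteq[j+\frac12,j+1)$ is a gap for $j=0,\dots,N-1$, then $\sum_j(y_j-x_j)\le\eta$.*

*Proof.* Put $y_{-1}=0$, $x_N=N+\eta$, and $J_j=[y_{j-1},x_j)$ for $0\le j\le N$. A particle of index $j$ enters $e_{j\bmod2}$ during $J_j$ or enters $e_{(j+1)\bmod2}$ during $J_{j+1}$. Since there are $N$ units of flow,
$$N\le\sum_{j=0}^N|J_j|=N+\eta-\sum_{j<N}(y_j-x_j).\qquad\square$$

Every interval of length $h\gamma$ is a gap. Thus $T^*\ge N+1/2$ for $\gamma=1/(2Nh)$, whereas $T^*=N$ for $\gamma=0$. Taking $N=\Theta(1/\varepsilon)$ and $h=\Theta(n)$ shows that the perturbation bound of [3] is tight. Arbitrary lists leave large gaps as well.

**Theorem 3.2.** *Let $\varepsilon\le1/8$ and $n\ge16\log_2(1/\varepsilon)$. There is an instance with at most $n$ nodes, a budget, and two commodities with one source and one sink each, for which*
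$$r(\varepsilon)\ge\frac{n}{1024\,\varepsilon^2}.$$
*For $\varepsilon\le 1/8$ and $n\ge1/\varepsilon$, the same bound holds without costs for two commodities with several sources and sinks.*

*Proof.* Take $h=\lfloor n/4\rfloor\ge n/8$, the power of two $N$ with $1/(8\varepsilon)<N\le1/(4\varepsilon)$, and $\gamma=1/(8(Nh+1))$. The two variants have $2h+4(2p+1)$ and $2h+2N$ nodes, which is at most $n$ under the respective hypothesis. By (1), an $\varepsilon$-accurate list has $\theta_r\le N+1/2$.

Consider a static solution in $\mathcal N^L$. The argument for $\alpha=\beta$ applies to the times $\theta_i$ of the layers visited. Spread the particles that enter a cycle arc in layer $i$ uniformly over $[\theta_i,\theta_{i+1})$. Since $\gamma>0$, every cycle arc advances by at least one layer. Hence this whole interval lies in the particle's window $[j,j+3/2)$, and (W) holds with $\eta=1/2$.

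A particle enters its last cycle arc at least $h$ layers after its first. Therefore an interval with fewer than $h$ list points in its interior is a gap.

Let $r_j$ be the number of list points in $(j+\frac12,j+1)$. Divide this interval into $\lfloor r_j/h\rfloor+1$ equal parts. One part is a gap. Lemma 3.1 and convexity give
$$\frac12\ \ge\ \sum_j\frac1{2(r_j/h+1)}\ \ge\ \frac{N^2}{2(r/h+N)}.$$
Thus $r\ge hN(N-1)\ge hN^2/2\ge n/(1024\varepsilon^2)$. $\square$

## 4 One Commodity with Bounded Cost

Let $G$ be a capacitated network with source $s$ and sink $t$. Infinite capacities are allowed if every $s$-$t$-path has an arc of finite capacity. Given nonnegative integral lengths $\lambda$ and an integer $B\ge1$, let $G[\lambda,B]$ be its expansion with transit times $\lambda$ and $B$ unit layers. The theorem of Ford and Fulkerson [4] states that the maximum flow value in $G[\lambda,B]$ equals
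$$\operatorname{val}(G,\lambda,B):=\max\sum_P\bigl(B-\lambda(P)\bigr)x_P, \tag{2}$$
where $x$ ranges over feasible static flows on $s$-$t$-paths of $G$.

Suppose that $G$ has two length functions $\tau$ and $\lambda$. When expanding with respect to one, let copies of arcs inherit the other, and give holdover arcs length zero. The two orders of expansion produce the same network. Hence (2) yields
$$\operatorname{val}\bigl(G[\tau,T],\lambda,B\bigr)=\operatorname{val}\bigl(G[\lambda,B],\tau,T\bigr). \tag{3}$$
The network on the right does not depend on $\tau$, which is what makes this identity useful.

**Theorem 4.1.** *Consider one commodity with any number of sources and sinks and a budget. Let $\delta\ge0$ be rational. If $\tau'(P)\le\tau(P)+\delta$ for every simple path $P$ from a source to a sink, then $T^*(\tau')\le T^*(\tau)+\delta$.*

*Proof.* Suppose that a rational horizon $T$ is feasible for $\tau$, but $T+\delta$ is infeasible for $\tau'$. Rescale time to make $\tau,\tau',T,\delta$ integral.

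Write $D_v$ for the net supply of terminal $v$. The pairs of supply vector and budget that are feasible for $(\tau',T+\delta)$ form a rational polyhedron, closed under increasing the budget. Separating $(D,C)$ from it gives integers $p_v$ and $\mu\ge0$ such that $-\sum_vp_vD_v-\mu C$ exceeds the corresponding value at every point of the polyhedron.

Assign profit $p_w-p_v-\mu c(P)$ to a path $P$ from source $v$ to sink $w$. Let $W(\tau,T)$ be the largest profit of a flow with horizon $T$ that obeys the capacities, with supplies and cost unrestricted. The separation implies $W(\tau,T)>W(\tau',T+\delta)$.

Choose an integer $M>\max_v|p_v|$ and put $\lambda_e=\mu c_e$. Form $G$ by adding nodes $s,t$, an arc $(s,v)$ of $\lambda$-length $M+p_v$ for each source $v$, and an arc $(w,t)$ of $\lambda$-length $M-p_w$ for each sink $w$. The new arcs have infinite capacity and zero transit time. The profit of a path is now $2M-\lambda(P)$, so (3) gives
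$$W(\tau,T)=\operatorname{val}\bigl(G[\lambda,2M],\tau,T\bigr),$$
and likewise for $(\tau',T+\delta)$.

Take an optimal path flow for the right-hand side. If a path leaves the copies of a node and later returns to them, replace the part in between by holdover arcs. This preserves feasibility and does not increase transit time. All paths now project to simple paths, so each satisfies $T+\delta-\tau'(P)\ge T-\tau(P)$. Thus $W(\tau',T+\delta)\ge W(\tau,T)$, a contradiction. $\square$

**Corollary 4.2.** *Every single-commodity instance has $r_{\rm u}(\varepsilon)\le4n/\varepsilon$. For every $n\ge3$, some such instance has $r(\varepsilon)\ge(n-2)/(2\varepsilon)$.*

*Proof.* Choose $\varepsilon T^*/(2n)\le\Delta\le\varepsilon T^*/n$. By Theorem 4.1, the rounded instance has optimum at most $T^*+(n-1)\Delta$. Hence some multiple of $\Delta$ that is at most $(1+\varepsilon)T^*$ is feasible for it. Now apply (F1).

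For the lower bound, send one unit along a path on $n$ nodes with unit capacities. Choose positive transit times so small that $(1+\varepsilon)T^*\le1+2\varepsilon$, and put $h=n-2$. Some interval $[x,y)\subseteq[0,\theta_r)$ of length at least $\theta_rh/(r+h)$ has fewer than $h$ interior list points. As in Theorem 3.2, every particle enters the first arc before $x$ or the last arc at or after $y$. Therefore $1\le\theta_r\,r/(r+h)$, which gives $h/r\le2\varepsilon$. $\square$

Unlike the single-commodity scheme of [3], the flow obtained from this smaller network may use storage.

## 5 Multicommodity Flows without Costs

Fleischer and Skutella limit the overload caused by rounding by averaging the flow over a short interval. We average over several intervals of geometrically increasing lengths, and let each averaged flow absorb the overload of the previous one. The use of several scales is reminiscent of Leighton, Maggs, and Rao [11].

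Long intervals make some flow very late, so we first show how to repair this. In this section, flows meet all demands but may violate capacities.

### 5.1 Overloaded and Late Flow

The first lemma is a nonuniform version of the rescaling in [3, Lemma 4.7].

**Lemma 5.1.** *If a flow with horizon $T$ has rates at most $\chi(\theta)u_e$, where $\chi\ge1$ is integrable, then $T^*\le\int_0^T\chi$.*

*Proof.* Let $\psi(\theta)=\int_0^\theta\chi$. A particle that entered an arc at time $\theta$ now enters it at time $\psi(\theta)$. This divides rates by $\chi$. It respects transit times because $\psi(\theta+\tau_e)\ge\psi(\theta)+\tau_e$. $\square$

The next lemma is the only step that needs the absence of costs.

**Lemma 5.2.** *Let $g$ be a flow with horizon $T+s$ and rates $g_e\le3u_e$, whose paths have transit time less than $T$. There is a flow with horizon $T$ and rates at most $g_e+z_e$, where $z_e\ge0$ and $\sum_e\int z_e/u_e\le3mn^2s$.*

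*Proof.* Consider a particle that reaches its sink after time $T$. Say that it can be *rescued at level $u$* if a simple path with all capacities at least $u$ does one of the following:

- it leads from the particle's source to its sink in transit time less than $T$;
- it leads from a later node of the particle's path to its sink by time $T$, starting when the particle arrives at that node.

The particle's own path provides a rescue of the first kind. Reroute each late particle at its highest possible level $u^*$. For rescues of the first kind, spread the departures over a short initial interval. Let $z$ be the flow on the new path segments.

Fix $U>0$ and a late particle with $u^*\le U$ and sink $t$. Its original path has an arc of capacity at most $U$. Let $e$ be the last one. Let $d$ be the shortest transit time from the head of $e$ to $t$ on arcs of capacity greater than $U$. If the particle enters $e$ at time $\theta$, then
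$$T<\theta+\tau_e+d\le T+s.$$
The left inequality holds because the particle is late and has no better rescue. The right one follows from its original path.

Thus $\theta$ lies in an interval of length $s$ determined by $e,t,U$. The amount of late flow with $u^*\le U$ is therefore at most $3ns\sum_{e:u_e\le U}u_e$. Each rescued unit contributes at most $n/u^*$ to $\sum_e\int z_e/u_e$. Setting $U=1/x$ and integrating, this sum is at most
$$n\int_0^\infty3ns\sum_{e:\,u_e\le1/x}u_e\;dx=3mn^2s.\qquad\square$$

### 5.2 Averaging at Several Scales

**Theorem 5.3.** *Consider an instance without costs, and let $\tau'_e\le\tau_e+\Delta$ for all $e$, where $\Delta>0$. For every integer $k\ge1$ and real $R\ge1$,*
$$T^*(\tau')\le(1+R^{-k})\,T^*(\tau)+25\,k\,mn^2(2n)^kR\,\Delta.$$

*Proof.* Take a solution for $\tau$ with rational horizon $T$. Let $F_{P,j}(\theta)$ be the amount of flow on path $P$ that has entered its $j$-th arc by time $\theta$, where $1\le j<n$. Paths of different commodities are regarded as different. Put
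$$d_l=(2nR)^l\Delta,\qquad w=4R(2n)^k\Delta,\qquad W_l=wR^l.$$
Then $4d_{l+1}\le W_l$ for $0\le l<k$. For these $l$, define
$$F^l_{P,j}(\theta)=\frac1{W_l}\int_0^{W_l}F_{P,j}(\theta-\xi)\,d\xi,\qquad
B^l_e(\theta)=\sum_{(P,j)}\bigl(F^l_{P,j}(\theta)-F^l_{P,j}(\theta-2jd_l)\bigr).$$
Here and below, the sum runs over pairs for which $e$ is the $j$-th arc of $P$. Feasibility gives $\sum(F^l_{P,j})'\le u_e$ and, almost everywhere, $\sum|(F^l_{P,j})''|\le2u_e/W_l$. Since $2jd_l\le d_{l+1}/R$, it follows that
$$0\le B^l_e\le u_ed_{l+1}/R,\qquad |(B^l_e)'|\le u_e/(2R).$$

Define time shifts for each arc by
$$\varphi^0_e=0,\qquad \varphi^{l+1}_e(\theta)=\frac R{u_e}B^l_e\bigl(\theta+\varphi^l_e(\theta)\bigr).$$
By induction, $0\le\varphi^l_e\le d_l$ and $|(\varphi^l_e)'|\le1$. Let $g^l$ have the cumulative functions
$$G^l_{P,j}(\theta)=F^l_{P,j}\bigl(\theta+\varphi^l_e(\theta)-2jd_l\bigr).$$
They are nondecreasing and vanish for $\theta\le0$. As $\Delta\le d_l$,
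$$G^l_{P,j+1}(\theta+\tau'_e)\le F^l_{P,j+1}(\theta+\tau_e-2jd_l)\le F^l_{P,j}(\theta-2jd_l)\le G^l_{P,j}(\theta).$$
Hence $g^l$ is a flow for $\tau'$, with horizon at most $T+W_l+2nd_l\le T+2W_l$. Furthermore,
$$\sum G^l_{P,j}(\theta)=\sum F^l_{P,j}\bigl(\theta+\varphi^l_e(\theta)\bigr)-\frac{u_e}R\,\varphi^{l+1}_e(\theta).$$
Differentiation gives
$$g^l_e\le u_e\Bigl(1+(\varphi^l_e)'-\tfrac1R(\varphi^{l+1}_e)'\Bigr)\le3u_e. \tag{4}$$

Take the convex combination of $g^0,\dots,g^{k-1}$ with weights $\lambda_l=\lambda_0R^{-l}$. The derivatives in (4) telescope, so its rates are at most $(1+R^{-k})u_e$.

All paths in use have $\tau'$-length less than $T_0=T+n\Delta$. Apply Lemma 5.2 to each $g^l$, with target horizon $T_0$ and $s=2W_l$. The same convex combination now has horizon $T_0$ and rates at most $(1+R^{-k})u_e+z_e$, where
$$\sum_e\int z_e/u_e\le\sum_l6\lambda_lmn^2W_l\le6kmn^2w.$$
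Lemma 5.1 with $\chi=1+R^{-k}+\sum_ez_e/u_e$ gives $T^*(\tau')\le(1+R^{-k})T_0+6kmn^2w$. Substitute $T_0$ and $w$, and let $T$ tend to $T^*(\tau)$. $\square$

Choose $R=(3/\varepsilon)^{1/k}$, and choose $\Delta$ so that the last term in the theorem lies between $\varepsilon T^*/6$ and $\varepsilon T^*/3$. Passing to the next multiple of $\Delta$ adds at most $\varepsilon T^*/3$ to the horizon. With (F1), we obtain the following.

**Corollary 5.4.** *Without costs, $r_{\rm u}(\varepsilon)=O(k\,mn^2(2n)^k\varepsilon^{-1-1/k})$ for every integer $k\ge1$. Taking $k=1+\lfloor\sqrt{\log(1/\varepsilon)/\log n}\rfloor$ gives*
$$r_{\rm u}(\varepsilon)\le\varepsilon^{-1}n^{O(1)}\exp\bigl(O(\sqrt{\log n\,\log(1/\varepsilon)})\bigr).$$

## 6 Networks that Amplify Delays

Theorem 5.3 loses a factor $2n$ at each time scale. We now construct networks in which every scale does multiply the delay.

Suppose that the same flow saturates two unit-capacity arcs $a$ and $b$. The amount of flow between them is then constant. If a rare commodity briefly takes over both arcs and needs time $\delta$ to get from $a$ to $b$, that amount must be at least $\delta$. The ordinary traffic thus inherits the delay. We send ordinary traffic through $q$ such pairs, and let the $q$ rare commodities share one detour. The detour itself consists of $q$ pairs, visited by still rarer commodities. After $\ell$ levels, the delay has grown by about $q^\ell$.

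To carry this out, we must impose a fine timetable on a small network whose capacities do not change over time.

**Conventions.** Fix $\ell\ge2$, let $q$ be large, and write $[q]=\{0,\dots,q-1\}$. In this section, implicit constants may depend on $\ell$. We build the network together with a *reference flow* in the time interval $[-2,2)$, which defines all demands. Every commodity has its own source and sink. Unless stated otherwise, arcs have transit time zero and enough capacity for the reference flow. We compare the reference flow with an arbitrary solution in $[-2-\eta,2+\eta)$, where $\eta>0$ is rational.

### 6.1 Enforcing a Timetable

Auxiliary commodities that occupy arcs are familiar from hardness proofs [7], and Hoppe and Tardos [8] use long arcs to enforce a time window. One gadget per window would be far too large for our purpose, so we use a recursion. Whenever we attach auxiliary commodities to an arc, we make it the only arc leaving its tail and the only arc entering its head.

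A *counter* of capacity $u$ is an arc with an auxiliary commodity that must cross it. In the reference flow, this commodity takes all capacity left over during $[-2,2)$. Consequently, in any solution, the other commodities send at most $2u\eta$ more through the counter than in the reference flow.

A *comb of depth $k$* consists of the intervals $[p,p+w)$ for
$$p\in\Pi=\Bigl\{p_0+\sum_{i=1}^kt_iS_i:\ t_i\in[q]\Bigr\}.$$
We require each term of the positive sequence $S_1,\dots,S_k,w$ to be at most $1/q$ times its predecessor. The intervals must lie in $[-2+\sum_iS_i,\;2-\sum_iS_i]$. There are $K=q^k$ points in $\Pi$, and consecutive points are at least $S_k$ apart.

**Lemma 6.1.** *For every comb of depth $k$ and rate $\rho>0$, there is a subnetwork with $O(3^kq)$ nodes, no entering arc and one leaving arc, with the following properties. It contains both terminals of some auxiliary commodities and the source of a main commodity. In the reference flow, the main commodity leaves at rate $\rho$ exactly during the comb. In any solution, the amount $\Phi(\theta)$ of it that has left by time $\theta$ satisfies*
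$$\sum_{p\in\Pi}\Phi(p)\le\binom K2\rho w+C_kK\rho\eta,\qquad C_k\le3^kq. \tag{5}$$

We call this subnetwork a *dispenser*. Before proving the lemma, we note a consequence that is used in the induction.

Attach a dispenser to the tail of an arc $g$ of capacity $\rho$. To the head of $g$, attach a dispenser for the mirrored comb with all arcs and time reversed. Join their main commodities into one, with demand $K\rho w$. We call this structure a *blocker*. In the reference flow, it occupies $g$ exactly during the comb.

In any solution, (5) bounds the sum over $p$ of the blocker's flow through $g$ before time $p$. By symmetry it also bounds the sum of its flow after time $p+w$. Its flow during the comb is therefore at least
$$K^2\rho w-2\binom K2\rho w-2C_kK\rho\eta=K\rho w-2C_kK\rho\eta.$$
Hence
$$\text{other commodities send at most }2C_kK\rho\eta\text{ through }g\text{ during the comb.} \tag{6}$$

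*Proof of Lemma 6.1.* For $k=0$, use one arc of capacity $\rho$ and transit time $p_0+2$. Then (5) holds with $C_0=1$.

Consider a comb of depth $k+1$ with points $\Pi+[q]S$ and width $w'$, where $|\Pi|=K=q^k$. Put $w=qw'\le S$. The intervals $[p-w,p)$, $p\in\Pi$, form a comb of depth $k$. Connect three parts in series:

1. a dispenser of rate $\rho$ for this smaller comb;
2. an arc $g$ of capacity $q\rho$, with a blocker for the smaller comb;
3. $q$ parallel branches, where branch $t\in[q]$ is a counter of capacity $\rho$ followed by an arc of transit time $tS$.

The successor $p^+$ of $p$ in $\Pi$ satisfies $p^+-w\ge p+(q-1)S$. In particular, the blocker leaves $g$ free during $[p,p+w')$. The reference flow waits in front of $g$, crosses it during these intervals, and splits equally among the branches. It thus leaves as required.

In a solution, let $F_t(\theta)$ be the amount of the main commodity that has crossed $g$ by time $\theta$ and subsequently uses branch $t$. Put $F=\sum_tF_t$. For $s\in[q]$,
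$$\Phi(p+sS)\le\sum_tF_t\bigl(p+(s-t)S\bigr)\le\sum_{t>s}F_t(p-w)+F_s(p)+\sum_{t<s}F_t(p^+-w),$$
where $p^+=\infty$ for the last point. The counters give $F_t(\infty)\le K\rho w'+2\rho\eta$. Summing over $p$ and $s$, we get
$$\sum_{p,s}\Phi(p+sS)\le q\sum_pF(p-w)+\sum_p\bigl(F(p)-F(p-w)\bigr)+\binom q2(K\rho w'+2\rho\eta).$$
Bound the first sum by (5), and the second by (6) with rate $q\rho$. Since $q^2\binom K2+K\binom q2=\binom{qK}2$, the result is at most
$$\binom{qK}2\rho w'+(3C_k+q)\,qK\rho\eta.$$
Thus we may take $C_{k+1}=3C_k+q$, which gives $C_k\le3^kq$. The construction uses three smaller dispensers and $O(q)$ further nodes. $\square$

A *digit set of precision $i$* is a set $E\subseteq[0,1)$ obtained by prescribing some of the first $i$ digits in base $q$. It consists of $|E|q^i$ intervals of length $q^{-i}$, where $|E|$ denotes measure. We only use precisions $i\le\ell(2\ell+1)$.

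**Lemma 6.2.** *Let $E$ be a digit set of precision $i$. Using $O(q^2)$ nodes, one can attach auxiliary commodities to a unit-capacity arc so that they leave it free during $E$ in the reference flow. In any solution, other commodities send $O(q^2)\,|E|q^i\,\eta$ through the arc at times outside $E$.*

*Proof.* Classify the points of $[0,1)\setminus E$ by the position and value of their first wrong digit. This gives $O(q)$ combs, each of depth less than $i$ and with at most $|E|q^i$ intervals. The intervals $[-2,0)$ and $[1,2)$ are combs of depth $0$. Attach a blocker for each of these combs and apply (6). The times outside $[-2,2)$ contribute at most $2\eta$. $\square$

We call such an arc a *gate open on $E$*. The last gadget limits the time that a commodity can spend in a given subnetwork, the *core*.

**Lemma 6.3.** *Let $E$ be a digit set whose prescribed digits all equal $q-1$, and let $U\subseteq E$ be a finite union of rational intervals. Fix a path in the core whose transit time in the reference flow is zero. Using $O(q)$ nodes, attached by one arc into its start and one arc out of its end, one can add a commodity whose reference flow follows the path at rate $1$ during $U$. In any solution, at least $|U|-2\eta$ units of this commodity cross the core, and their total time in the core is $O(q)|E|\eta$.*

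Here total time means time integrated over particles.

*Proof.* The demand is $\mu=|E|$. The first arc has capacity $\mu$ and transit time $2$, so the reference flow leaves it uniformly during $[0,1)$.

Next comes one *stage* for each prescribed position $i$, in increasing order. It has $q$ branches, where branch $t$ is a counter of capacity $\mu q^{i-1}$ followed by transit time $(q-1-t)q^{-i}$. A reference particle takes branch $t$ if the $i$-th digit of its current time is $t$. This sets the digit to $q-1$. Each stage multiplies the rate by $q$, so the capacities suffice, and the flow emerges at rate $1$ during $E$.

The part emerging during $U$ crosses the core. The rest bypasses the core through a unit counter. Both parts then cross a second copy of the stages in reverse order, where branch $t$ has transit time $tq^{-i}$. Each reference particle repeats its earlier choices. All particles thus spend the same time $\zeta=\sum_i(q-1)q^{-i}\le1$ in the stages. The last arc has capacity $\mu$ and transit time $1-\zeta$.

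The bypass counter gives the first claim. For the second, the capacities of the first and last arcs force the average departure time to be at least $-3/2-\eta$ and the average arrival time to be at most $3/2+\eta$. The total travel time is therefore at most $\mu(3+2\eta)$.

The reference flow spends total time $3\mu$ in transit outside the core. In a stage for position $i$, the counters allow at most $2\mu q^i\eta$ units of load to be moved between branches. Each unit saves at most $q^{1-i}$, so a stage saves at most $2q\mu\eta$. There are $O(1)$ stages, which leaves total time $O(q)\mu\eta$ for the core. $\square$

### 6.2 The Construction

**Timetable.** Divide the first $\ell(2\ell+1)$ digits into $\ell$ blocks. Each block consists of $\ell$ initial digits, $\ell$ middle digits and one last digit. Let $E_j$ be the set of times in $[0,1)$ whose middle digits in blocks $1,\dots,j$ all equal $q-1$. Thus $E_0=[0,1)$, and we put $E_{\ell+1}=\emptyset$.

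For $j\le\ell$, the set $E_j$ has measure $q^{-j\ell}$. It consists of $K_j=|E_j|/\sigma_j$ *slots* of length $\sigma_j=q^{-j(2\ell+1)}$. For $1\le j\le\ell$ and $s\in[q]$, let $E_{j,s}$ be the part of $E_j$ in which block $j$ has last digit $s$.

**Gates and routes.** For $0\le j\le\ell$ and $t\in[q]$, create gates $a_{j,t}$ and $b_{j,t}$ open on $E_j$. *Track $j$* is the sequence
$$a_{j,0},\,b_{j,0},\,a_{j,1},\,b_{j,1},\,\dots,\,a_{j,q-1},\,b_{j,q-1}.$$
For $1\le j\le\ell$ and $s\in[q]$, create gates $\mathrm{in}_{j,s}$ and $\mathrm{out}_{j,s}$ open on $E_{j,s}$, and two commodities of *level $j$*:

| Commodity | Route | Active set $U$ |
|---|---|---|
| $X_{j,s}$ | $a_{j-1,s}$, $\mathrm{in}_{j,s}$, track $j$, $\mathrm{out}_{j,s}$, $b_{j-1,s}$ | $E_{j,s}\setminus E_{j+1}$ |
| $Y_{j,s}$ | $a_{j-1,s}$, $b_{j-1,s}$ | $E_j\setminus(E_{j,s}\setminus E_{j+1})$ |

Gates that are consecutive on some route are joined by a unit counter, called a *link*. The gates and links form the core. Each commodity of level $j$ is attached by Lemma 6.3, with $E=E_j$.

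The reference flow is feasible. In particular, for $j\ge1$, the active sets of the commodities using $a_{j,t}$ partition $E_j$, and the same holds for $b_{j,t}$.

**Keeping flow on its route.** Commodities may choose their paths freely. To discourage deviations, we pass to a cyclic covering graph, a standard device. Take $Q=2q+4$ copies of the core, called *lanes*. Each link into an in-gate leads to the next lane modulo $Q$, and all other links stay in their lane. Each commodity has $Q$ copies, one starting in each lane, attached to the ends of the lifted route. Every gate carries the same reference load as before.

Each route is now the unique walk with the fewest links between its end gates. This is clear for $Y_{j,s}$. The route of $X_{j,s}$ has $2q+3<Q$ links. A competing walk with at most this many links must pass exactly one in-gate to end in the correct lane. It must then pass exactly one out-gate to end on the correct track.

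- If the in-gate comes first, the walk traverses all of track $j$. Together with entering and leaving the track, this uses all $2q+3$ links, so the walk is the route.
- If the out-gate comes first, the walk runs from $a_{j-1,s}$ to the end of track $j-1$, and later from the start of that track to $b_{j-1,s}$. This uses $2q$ links, and the two gates require four more.

Finally, insert transit time $\gamma$ after each link from $a_{\ell,t}$ to $b_{\ell,t}$, in every lane. Call the instance $\mathcal I(\gamma)$. It has $O(q^2)$ gates and $O(q^4)$ nodes. The reference flow solves $\mathcal I(0)$ with horizon $4$. The estimates of Section 6.1 hold for solutions of every $\mathcal I(\gamma)$, because their proofs do not use the transit times between gates.

### 6.3 Analysis

**Lemma 6.4.** *Let $q$ be sufficiently large and $\eta\le5q^{-4\ell^2}$. If $\mathcal I(\gamma)$ has a solution with horizon $4+2\eta$, then $\gamma=O(q^{2-\ell})\eta$.*

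*Proof.* All amounts and rates below are averaged over the $Q$ lanes. Rates at gates are then still at most $1$.

*Most particles follow their routes.* Call a particle crossing the core *regular* if it follows its route. By Lemma 6.3, each commodity sends at most $2\eta$ less through the core than in the reference flow. The routes have $O(q^2)$ links in total, counted with multiplicity. Every irregular particle uses at least one more link than its route. On the other hand, the counters allow the total load of the links to increase by only $O(q)\eta$. Hence the irregular particles amount to $O(q^2)\eta$.

*Most particles keep the timetable.* By Lemma 6.3,
$$\text{the commodities of level }j\text{ spend total time }O(q^2)|E_j|\eta\text{ in the core.} \tag{7}$$
Call a regular particle of $X_{j,s}$ *punctual* if it crosses $\mathrm{in}_{j,s}$ and $\mathrm{out}_{j,s}$ in the same slot of $E_{j,s}$. Otherwise, it crosses one of these gates outside $E_{j,s}$ or spends at least $\sigma_j$ in the core. By Lemma 6.2 and (7), the unpunctual regular particles of all $X_{j,s}$, $s\in[q]$, amount to
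$$O(q^3)K_j\eta. \tag{8}$$

Let $Z_{j,s}(\theta)$ be the amount of regular flow of $X_{j,s}$ that has crossed $\mathrm{in}_{j,s}$ but not $\mathrm{out}_{j,s}$ at time $\theta$. We measure the delay at level $j$ by
$$\omega_j=\frac1{|E_j|}\sum_s\int_{E_{j,s}}Z_{j,s}(\theta)\,d\theta.$$
By (7), $\omega_1=O(q^2)\eta$.

At level $\ell$, the punctual particles amount to at least $|E_\ell|(1-O(q^3)\eta/\sigma_\ell)$. This is at least $|E_\ell|/2$, because $4\ell^2\ge\ell(2\ell+1)+4$. Each of them spends time at least $q\gamma$ on track $\ell$ within its slot. Hence $\omega_\ell\ge q\gamma/2$.

*Each level multiplies the delay.* Fix $1\le j<\ell$ and $t\in[q]$. At a time $\theta\in E_{j,s}$, consider only the regular particles of $X_{j,s}$, $X_{j+1,t}$ and $Y_{j+1,t}$. Let $\alpha_t(\theta)$ and $\beta_t(\theta)$ be their rates at $a_{j,t}$ and $b_{j,t}$. Let $I_t(\theta)$ be the amount of them that has crossed the first gate but not the second.

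The regular flow of all commodities through either gate totals at least $|E_j|-O(q^2)\eta$. Any part of it not counted by $\alpha_t$ or $\beta_t$ crosses the gate outside $E_j$, or consists of unpunctual particles of level $j$. Lemma 6.2 and (8) therefore give
$$\int_{E_j}\bigl((1-\alpha_t)+(1-\beta_t)\bigr)=O(q^3)K_j\eta.$$
Inside a slot, $|I_t'|=|\alpha_t-\beta_t|\le(1-\alpha_t)+(1-\beta_t)$. So the variation of $I_t$, summed over the slots of $E_j$, is $O(q^3)K_j\eta$.

Divide each slot into $q^\ell$ equal cells. Each cell contains exactly one slot of $E_{j+1,t}$. The means of $I_t$ over the cell and over this smaller slot differ by at most the variation of $I_t$ in the cell. Moreover, $I_t\ge Z_{j+1,t}$. Averaging over all $K_jq^\ell$ cells yields
$$\frac1{|E_j|}\int_{E_j}I_t\ \ge\ \frac1{|E_{j+1,t}|}\int_{E_{j+1,t}}Z_{j+1,t}-O(q^{3-\ell})\eta. \tag{9}$$

Now sum (9) over $t$. The first terms on the right add up to $q\omega_{j+1}$. For $\theta\in E_{j,s}$, the sum $\sum_tI_t(\theta)$ is at most $Z_{j,s}(\theta)$ plus the amount of level-$(j+1)$ flow in the core. By (7), the mean of this last amount over $E_j$ is $O(q^{2-\ell})\eta$. We conclude that
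$$\omega_j\ge q\,\omega_{j+1}-O(q^{4-\ell})\eta.$$
Iterating gives $\omega_1\ge q^{\ell-1}\omega_\ell-O(q^2)\eta$. With the bounds on $\omega_1$ and $\omega_\ell$, this yields $q^\ell\gamma=O(q^2)\eta$. $\square$

We can now state the main lower bound.

**Theorem 6.5.** *For every $\ell\ge2$, every sufficiently large $q$, and every $\varepsilon\le q^{-4\ell^2}$, there is an instance without costs, with at most $q^5$ nodes and one source and sink per commodity, for which*
$$r_{\rm u}(\varepsilon)\ge q^{\ell-3}/\varepsilon.$$

*Proof.* By Theorem 5.3, we can choose $\gamma>0$ so small that $\mathcal I(\gamma)$ has $T^*\le4(1+\varepsilon)$. Consider an $\varepsilon$-accurate uniform list with $r$ layers and step $\Delta$. Rounding raises $\gamma$ to at least $\Delta$ and decreases no transit time. By (F1) and (F2), $\mathcal I(\Delta)$ has a solution with horizon
$$r\Delta\le4(1+\varepsilon)^2\le4+10\varepsilon.$$
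Lemma 6.4 with $\eta=5\varepsilon$ gives $\Delta=O(q^{2-\ell})\varepsilon$. Some flow must cross an arc of transit time $2$, so $r\Delta\ge2$. Hence $r=\Omega(q^{\ell-2})/\varepsilon$, which proves the claim for large $q$. $\square$

For $\varepsilon=n^{-\kappa}$, apply Theorem 6.5 with $q=\lfloor n^{1/5}\rfloor$ and $\ell=\lfloor\sqrt\kappa\rfloor$, and Corollary 5.4 with $k=\lceil\sqrt\kappa\rceil$ and $m\le n^2$. The two bounds agree up to a constant factor in the exponent of $n$.

**Corollary 6.6.** *Fix an integer $\kappa\ge4$ and let $\varepsilon=n^{-\kappa}$. For sufficiently large $n$, the largest value of $r_{\rm u}(\varepsilon)$ over multicommodity instances without costs on at most $n$ nodes lies between*
$$n^{\sqrt\kappa/5-1}/\varepsilon\qquad\text{and}\qquad O_\kappa\bigl(n^{2\sqrt\kappa+5}\bigr)/\varepsilon.$$

## References

[1] N. Boland, M. Hewitt, L. Marshall, and M. Savelsbergh. The price of discretizing time: a study in service network design. *EURO Journal on Transportation and Logistics*, 8:195–216, 2019.

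[2] S. Chen, S. Chen, S. Gao, Z. Jiang, D. Ma, and W. Yang. Generalized flows over time: complexity, structure and algorithm. arXiv:2611.02481, 2026.

[3] L. Fleischer and M. Skutella. Quickest flows over time. *SIAM Journal on Computing*, 36:1600–1630, 2007. Statement numbers refer to IBM Research Report RC22833, 2003.

[4] L. R. Ford and D. R. Fulkerson. Constructing maximal dynamic flows from static flows. *Operations Research*, 6:419–433, 1958.

[5] M. Groß and M. Skutella. Maximum multicommodity flows over time without intermediate storage. In *Proceedings of the 20th European Symposium on Algorithms*, 2012.

[6] M. Groß and M. Skutella. A tight bound on the speed-up through storage for quickest multi-commodity flows. *Operations Research Letters*, 43:93–95, 2015.

[7] A. Hall, S. Hippler, and M. Skutella. Multicommodity flows over time: efficient algorithms and complexity. *Theoretical Computer Science*, 379:387–404, 2007.

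[8] B. Hoppe and É. Tardos. The quickest transshipment problem. *Mathematics of Operations Research*, 25:36–62, 2000.

[9] N. Kamiyama. Hardness of the bounded-cost dynamic flow problem in a fixed graph. arXiv:2612.05707, 2026.

[10] B. Klinz and G. J. Woeginger. Minimum-cost dynamic flows: the series-parallel case. *Networks*, 43:153–162, 2004.

[11] F. T. Leighton, B. M. Maggs, and S. B. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14:167–186, 1994.

[12] K. Sheridan and S. Chawla. Faster feasibility for dynamic flows and transshipments on temporal networks. arXiv:2411.04906, 2024.
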